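# A Short Proof of the Spectral Error Guarantee for the Partial Credit Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Partial Credit Model (PCM) describes the ordered responses of $n$ users to $m$ items. Nguyen & Zhang (2024) proved that when each response is observed with probability $p$, their spectral algorithm estimates the item parameters with squared Frobenius error $O(m/(np))$. We give a short, elementary proof of this theorem. Dividing the stationarity equations by the unknowns and summing them gives an exact identity, which controls the error directly on the logarithmic scale. The proof needs no eigenvector perturbation theorem, spectral gap, operator norm estimate or preliminary entrywise bound. It also gives better dependence on the model parameters, and a few more lines recover the entrywise and top-$L$ ranking guarantees.

## 1. Introduction

Test scores and product ratings take values on an ordered scale $\{0,1,\dots,K\}$. The Partial Credit Model (Andrich, 1978; Masters, 1982) extends the binary model of Rasch (1960) to such data. User $l$ has a parameter $\theta_l^*$, and item $i$ has parameters $\beta_i^{*(1)},\dots,\beta_i^{*(K)}$. When shown the item, the user responds $k\in\{0,\dots,K\}$ with probability

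$$
P_{li}(k)\ \propto\ \exp\Big(\sum_{s=1}^{k}\big(\theta_l^*-\beta_i^{*(s)}\big)\Big). \tag{1}
$$

Nguyen & Zhang (2024), henceforth NZ, estimate the item parameters by taking logarithms of the stationary distributions of $K$ Markov chains and then aligning the $K$ resulting vectors. Their main result (NZ, Theorem 4.1) bounds the squared Frobenius error by $O(m/(np))$ with high probability when $np^2\gtrsim\log m$ and $mp\gtrsim\log n$.

Their proof compares each empirical chain with a population chain through a perturbation theorem. This requires a spectral gap, obtained from a comparison theorem, and an operator norm estimate. A separate entrywise analysis is then needed before logarithms can be taken, and a further concentration argument handles the alignment.

**Our Contribution.** We prove the same theorem, for the same estimator, from one deterministic inequality (Lemma A.3). It bounds the error of the *logarithm* of a stationary distribution by the imbalance of the empirical flows at the true parameter. It does not assume that the error is small, and it also controls the averages that appear in the alignment step. What remains is a Chernoff bound on counts and one application of the bounded differences inequality. These two textbook inequalities are the only concentration results that we quote, and no lemma of NZ is assumed.

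**Related Works.** We know of no proof of the PCM theorem other than that of NZ. It extends the analysis of the Rasch model by Nguyen & Zhang (2022; 2023), which builds on work on Rank Centrality (Negahban et al., 2017; Chen et al., 2019; 2022). Lee et al. (2026) carry the spectral gap approach to semi-random comparison graphs. Yang & Ma (2026) treat general graphs by contracting level sets of the error, at the cost of an extra logarithm. Their application to the Rasch model, like that of Yang & Ma (2024), pairs the responses at random to obtain independent comparisons, and so concerns a different estimator.

Several of our ingredients are borrowed. The population symmetry (6), the regularity event for the sampling pattern, and the use of bounded differences on linear forms come from NZ. The Gaussian integration in Lemma A.2 is standard (Hsu et al., 2012). The exponential sum in Lemma A.3 has the form of the functional of Donsker & Varadhan (1975), and we use it as the first-order condition is used in likelihood analyses (e.g., Shah et al., 2015). Our entrywise argument is a maximum principle, in the spirit of Simons & Yao (1999). See Calvert (2026) for a related minorization argument on dense chains.

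## 2. Model Description

Let $m\ge2$. The indicators $A_{li}\sim\mathrm{Bernoulli}(p)$ are independent over $l\in[n]$ and $i\in[m]$. Given $A$, the responses $X_{li}$ are independent. They follow (1) if $A_{li}=1$ and equal the missing value $*$ otherwise. Let $B_{ij}=\sum_lA_{li}A_{lj}$. Write $\boldsymbol\beta^*=(\beta^{*(1)},\dots,\beta^{*(K)})\in\mathbb R^{m\times K}$, with $\sum_i\beta_i^{*(1)}=0$ for identifiability.

Let $\beta^*_{\max}$ and $\beta^*_{\min}$ be the extreme entries of $\boldsymbol\beta^*$, and set

$$
\kappa=\beta^*_{\max}-\beta^*_{\min},\qquad
\gamma=\min_{l,\ i\ne j,\ 0\le a,b\le K}P_{li}(a)P_{lj}(b),\qquad
\lambda=\frac{e^\kappa}{\gamma}\ge1 .
$$

Here $\kappa$ and $\gamma$ are the quantities used by NZ, with response $0$ included in the minimum as their inequality (29) requires. Like NZ, we regard $K$ and the parameter ranges as fixed. If $|\theta_l^*-\beta_i^{*(k)}|\le R$ throughout, then (1) gives $\gamma\ge e^{-2KR}/(K+1)^2$, so $\lambda$ is bounded by a constant. The symbol $\sum_{i\ne j}$ denotes a sum over ordered pairs, while $\sum_{j:j\ne i}$ keeps $i$ fixed.

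## 3. Algorithm

For $i\ne j$ and $a,b\in\{0,\dots,K\}$, let

$$
Y_{ij}^{(a,b)}=\sum_{l=1}^n\mathbb I\{X_{li}=a,\ X_{lj}=b\}. \tag{2}
$$

**Algorithm 1** (NZ).

1. For each $k\in[K]$, form the Markov chain on $[m]$ with off-diagonal transition probabilities $Y_{ij}^{(k,k-1)}/d$, where $d=\max_i\sum_{j:j\ne i}B_{ij}$. Compute its stationary distribution $\pi^{(k)}$ and the *normalized estimate*
$$\hat\beta_i^{(k)}=\log\pi_i^{(k)}-\frac1m\sum_j\log\pi_j^{(k)}.$$
2. Set $\delta^{(1)}=0$. For $k\ge2$, compute the *shift*
$$
\delta^{(k)}=\log\frac{\sum_{i\ne j}e^{\hat\beta_j^{(1)}}Y_{ij}^{(k-1,1)}}{\sum_{i\ne j}e^{\hat\beta_i^{(k)}}Y_{ij}^{(k,0)}}. \tag{3}
$$
3. Return $\boldsymbol\beta=(\beta^{(1)},\dots,\beta^{(K)})$, where $\beta^{(k)}=\hat\beta^{(k)}+\delta^{(k)}\mathbb 1_m$.

If all the counts used are positive, each chain is irreducible. Its stationary distribution is then unique and positive, so the output is well defined.

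## 4. Analysis

This section expresses both phases of the algorithm as exact equations for their errors and states the guarantees. The proofs are in Appendix A.

Let $\delta^{*(k)}=\frac1m\sum_i\beta_i^{*(k)}$, so that $\delta^{*(1)}=0$. The error of the normalized estimate is

$$
h^{(k)}=\hat\beta^{(k)}-\beta^{*(k)}+\delta^{*(k)}\mathbb 1_m,\qquad\text{with}\quad \sum_ih_i^{(k)}=0. \tag{4}
$$

Put $w_i^{(k)}=\exp(\beta_i^{*(k)}-\beta^*_{\max})\in[e^{-\kappa},1]$. For $k,k'\in[K]$, define the *flows* and their *imbalance* by

$$
F_{ij}^{(k,k')}=w_i^{(k)}Y_{ij}^{(k,k'-1)},\qquad
r_i^{(k,k')}=\sum_{j:j\ne i}\Big(F_{ji}^{(k',k)}-F_{ij}^{(k,k')}\Big). \tag{5}
$$

By (1), $e^{\beta_i^{*(k)}}P_{li}(k)=e^{\theta_l^*}P_{li}(k-1)$. Hence

$$
\mathbb E\big[F_{ij}^{(k,k')}\,\big|\,A\big]=\sum_lA_{li}A_{lj}\,e^{\theta_l^*-\beta^*_{\max}}P_{li}(k-1)P_{lj}(k'-1). \tag{6}
$$

The right side is symmetric in $(i,k)$ and $(j,k')$, so $\mathbb E[r^{(k,k')}\mid A]=0$.

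**The Normalized Estimate.** Stationarity means that $\sum_{j:j\ne i}\pi_j^{(k)}Y_{ji}^{(k,k-1)}=\pi_i^{(k)}\sum_{j:j\ne i}Y_{ij}^{(k,k-1)}$ for every $i$. By (4), $\pi_i^{(k)}$ is proportional to $w_i^{(k)}e^{h_i^{(k)}}$. Writing $F=F^{(k,k)}$ and $h=h^{(k)}$, and dividing by $e^{h_i}$, we obtain

$$
\sum_{j:j\ne i}F_{ji}\,e^{h_j-h_i}=\sum_{j:j\ne i}F_{ij}\qquad\text{for all } i\in[m]. \tag{7}
$$

The key step of the proof is to add these $m$ equations. Before the division their sum is a tautology. After it, the sum bounds $\|h\|_2$ by a multiple of $\|r^{(k,k)}\|_2$, by convexity of the exponential (Lemma A.3).

**Recovering the Shift.** Substitute $e^{\hat\beta_i^{(k)}}=e^{\beta^*_{\max}-\delta^{*(k)}}w_i^{(k)}e^{h_i^{(k)}}$ into (3), and use $Y_{ij}^{(k-1,1)}=Y_{ji}^{(1,k-1)}$ in the numerator. This gives

$$
\delta^{(k)}-\delta^{*(k)}=\log\frac{\sum_{i\ne j}e^{h_i^{(1)}}F_{ij}^{(1,k)}}{\sum_{i\ne j}e^{h_i^{(k)}}F_{ij}^{(k,1)}}. \tag{8}
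$$

Each sum is a total flow times a weighted average of exponentiated errors. The imbalance $r^{(k,1)}$ controls the ratio of the totals, and Lemma A.3 controls the averages.

**The Final Estimate.** The two errors combine as

$$
\beta^{(k)}-\beta^{*(k)}=h^{(k)}+\big(\delta^{(k)}-\delta^{*(k)}\big)\mathbb 1_m. \tag{9}
$$

In the statements below, $C$ is an absolute constant. One may take $C=1000$.

**Theorem 4.1.** *In the model of Section 2, suppose that $np^2\ge64\gamma^{-1}\log m$ and $mp\ge33\log n$. With probability at least*

$$
1-n^{-10}-Ke^{-\gamma np^2/16}-2Ke^{-10m},
$$

*Algorithm 1 is well defined and*

$$
\max_{k\in[K]}\|\beta^{(k)}-\beta^{*(k)}\|_2\le C\lambda^{3/2}\sqrt{\frac m{np}}.
$$

*In particular, $\|\boldsymbol\beta-\boldsymbol\beta^*\|_F^2\le C^2K\lambda^3\,m/(np)$.*

This implies Theorem 4.1 of NZ, since $e^{-10m}\le m^{-10}$.

**Entrywise Error and Top-$L$ Ranking Guarantee.** The appendix of NZ restates their theorem with explicit dependence on $\kappa$ and $\gamma$, and adds an entrywise bound. We recover this version too, along with its consequence for ranking. The top $L$ items are those with the smallest sums $\sum_k\beta_i^{*(k)}$. Let $\Delta_L^*$ be the gap between the $L$-th and $(L+1)$-th smallest sums.

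**Theorem 4.2.** *In the setting of Theorem 4.1, suppose also that $np\ge(112\lambda)^2\log m$. With an additional failure probability of at most $Km^{-10}$,*

$$
\max_{k\in[K]}\|\beta^{(k)}-\beta^{*(k)}\|_\infty\le C\lambda^{3/2}\sqrt{\frac{\log m}{np}}.
$$

*On this event, if $np\,(\Delta_L^*)^2>4C^2K^2\lambda^3\log m$, then the $L$ items with the smallest sums $\sum_k\beta_i^{(k)}$ are exactly the top $L$ items.*

The table compares these results with the explicit version of NZ's theorem, omitting absolute constants. Both require $mp\gtrsim\log n$. Each term of our failure probability is at most the corresponding term of theirs.

| | NZ | This paper |
|---|---|---|
| Required size of $np^2$ | $e^{4\kappa}\gamma^{-3}\log m$ | $\gamma^{-1}\log m$ |
| Required size of $np$, for $\ell_2$ | $\max\{e^{8\kappa}\gamma^{-4},\ e^{2\kappa}\gamma^{-2}\log m\}$ | no further condition |
| Required size of $np$, for $\ell_\infty$ | same as for $\ell_2$ | $e^{2\kappa}\gamma^{-2}\log m$ |
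| Factor in both error bounds | $e^{4\kappa}\gamma^{-2}$ | $e^{3\kappa/2}\gamma^{-3/2}$ |

## 5. Conclusion

Under the sampling conditions of NZ, every pair of items carries substantial flow in both directions. The stationarity equations therefore bound the estimation error directly by the flow imbalance, and one concentration inequality for that imbalance covers both phases of the algorithm. The argument relies on this density, so, like the original theorem, it does not address the regime $np^2\ll\log m$.

## A. Proof

### A.1. Preliminaries

We use two standard inequalities.

- **Chernoff** (Mitzenmacher & Upfal, 2005, Theorems 4.4 and 4.5). If $Z$ is a sum of independent Bernoulli variables and $\mu=\mathbb EZ$, then $\Pr(Z\ge2\mu)\le e^{-\mu/3}$ and $\Pr(Z\le\mu/2)\le e^{-\mu/8}$.
- **Bounded differences** (McDiarmid, 1989; for this form, see Boucheron et al., 2013, proof of Theorem 6.2). Let $Z$ be a function of independent variables that changes by at most $c_t$ when only the $t$-th variable changes. Then $\mathbb Ee^{Z-\mathbb EZ}\le\exp(\frac18\sum_tc_t^2)$.

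Assume the hypotheses of Theorem 4.1, and set

$$
f=\frac{np^2}{2\lambda},\qquad\varepsilon=\frac{56\lambda}{\sqrt{np}}.
$$

Define the events

$$
\begin{aligned}
\mathcal A&=\Big\{\textstyle\sum_iA_{li}\le2mp\ \text{ for all } l,\ \text{ and }\ B_{ij}\le2np^2\ \text{ for all } i\ne j\Big\},\\
\mathcal B&=\Big\{F_{ij}^{(k,k)},\,F_{ij}^{(k,1)},\,F_{ij}^{(1,k)}\ge f\ \text{ for all } k \text{ and all } i\ne j\Big\},\\
\mathcal C&=\Big\{\|r^{(k,k)}\|_2,\ \|r^{(k,1)}\|_2\le fm\,\varepsilon\sqrt m\ \text{ for all } k\Big\}.
\end{aligned}
$$

The next two lemmas show that these events are likely. Everything after them is deterministic, apart from union bounds.

**Lemma A.1.** $\Pr(\mathcal A\cap\mathcal B)\ge1-n^{-10}-Ke^{-\gamma np^2/16}$.

*Proof.* Each $Y_{ij}^{(a,b)}$ is a sum of $n$ independent Bernoulli variables and has mean at least $\gamma np^2$. If it is at least $\gamma np^2/2$, the corresponding flow is at least $f$. The Chernoff and union bounds therefore bound the failure probability by

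$$
ne^{-mp/3}+m^2e^{-np^2/3}+3Km^2e^{-\gamma np^2/8}\le n^{-10}+4Km^2e^{-\gamma np^2/8}.
$$

Finally, $4m^2\le m^4\le e^{\gamma np^2/16}$. ∎

**Lemma A.2.** *Fix $k,k'\in[K]$ and let $r=r^{(k,k')}$. Conditionally on any $A$ satisfying $\mathcal A$,*

$$
\Pr\big(\|r\|_2>fm\,\varepsilon\sqrt m\big)\le e^{-10m},\qquad
\Pr\big(\|r\|_\infty>fm\,\varepsilon\sqrt{\log m}\big)\le m^{-10}.
$$

*Proof.* Let $\sigma=4m\sqrt{np^3}$, so that $fm\varepsilon=7\sigma$. For $v\in\mathbb R^m$, we have $\langle v,r\rangle=\sum_l\sum_{i\ne j}v_iD_{lij}$, where

$$
D_{lij}=w_j^{(k')}\,\mathbb I\{X_{li}=k-1,\ X_{lj}=k'\}-w_i^{(k)}\,\mathbb I\{X_{li}=k,\ X_{lj}=k'-1\}.
$$

Note that $|D_{lij}|\le A_{li}A_{lj}$. The response $X_{li}$ enters only the terms $D_{lij}$ and $D_{lji}$ with $j\ne i$, so changing it changes $\langle v,r\rangle$ by at most

$$
c_{li}=2\sum_{j:j\ne i}A_{li}A_{lj}\big(|v_i|+|v_j|\big).
$$

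This sum has at most $2mp$ nonzero terms. By Cauchy–Schwarz,

$$
\sum_{l,i}c_{li}^2\le16mp\sum_{i\ne j}B_{ij}(v_i^2+v_j^2)\le64m^2np^3\|v\|_2^2=4\sigma^2\|v\|_2^2.
$$

Since $r$ is centered by (6), the bounded differences inequality gives

$$
\mathbb Ee^{\langle v,r\rangle}\le e^{\sigma^2\|v\|_2^2/2}\qquad\text{for all } v\in\mathbb R^m. \tag{10}
$$

Take $v=g/(\sqrt2\sigma)$ for an independent $g\sim\mathcal N(0,I_m)$, and average over $g$:

$$
\mathbb Ee^{\|r\|_2^2/(4\sigma^2)}\le\mathbb Ee^{\|g\|_2^2/4}=2^{m/2}.
$$

Markov's inequality yields $\Pr(\|r\|_2>7\sigma\sqrt m)\le2^{m/2}e^{-49m/4}\le e^{-10m}$.

Applied along a coordinate axis, (10) gives $\Pr(|r_i|>t)\le2e^{-t^2/(2\sigma^2)}$. Hence $\Pr(\|r\|_\infty>7\sigma\sqrt{\log m})\le2m\cdot m^{-49/2}\le m^{-10}$. ∎

### A.2. Guarantee for the Normalized Estimate

**Lemma A.3.** *Let $F_{ij}\ge f>0$ for all $i\ne j$, and put $r_i=\sum_{j:j\ne i}(F_{ji}-F_{ij})$. Suppose that $h\in\mathbb R^m$ satisfies (7) and $\sum_ih_i=0$. If $\|r\|_2\le fm\rho$, then*

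1. $\|h\|_2\le\rho$;
2. $\big|\log\sum_iq_ie^{h_i}\big|\le2\rho\sqrt{\|q\|_\infty}$ *for every probability vector $q$.*

*Proof.* Let $\phi(t)=e^t-1-t$. This function is convex and nonnegative, $\phi(0)=0$, and $\phi(t)+\phi(-t)=2\cosh t-2\ge t^2$.

Summing (7) over $i$ gives $\sum_{i\ne j}F_{ji}(e^{h_j-h_i}-1)=0$. Therefore

$$
\sum_{i\ne j}F_{ji}\,\phi(h_j-h_i)=\sum_{i\ne j}F_{ji}(h_i-h_j)=\langle h,r\rangle. \tag{11}
$$

Using $\sum_ih_i=0$ and $F_{ji}\ge f$, we deduce that

$$
\|h\|_2^2=\frac1m\sum_{i<j}(h_i-h_j)^2\le\frac1m\sum_{i,j}\phi(h_j-h_i)\le\frac{\langle h,r\rangle}{fm}\le\rho\|h\|_2. \tag{12}
$$

This proves the first claim.

For the second, Jensen's inequality gives $\phi(h_j)\le\frac1m\sum_i\phi(h_j-h_i)$, so (12) also shows that $\sum_j\phi(h_j)\le\rho^2$. Let $\eta=\rho\sqrt{\|q\|_\infty}$. Then $\sum_iq_i\phi(h_i)\le\eta^2$. Also $|\langle q,h\rangle|\le\eta$, because $\|q\|_2^2\le\|q\|_\infty$. Using Jensen's inequality again for the lower bound,

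$$
e^{-\eta}\le e^{\langle q,h\rangle}\le\sum_iq_ie^{h_i}=1+\langle q,h\rangle+\sum_iq_i\phi(h_i)\le1+\eta+\eta^2\le e^{2\eta}.\qquad∎
$$

On $\mathcal B\cap\mathcal C$, the algorithm is well defined and the lemma applies to every $h^{(k)}$, with $F=F^{(k,k)}$, $r=r^{(k,k)}$ and $\rho=\varepsilon\sqrt m$. Since the lemma is deterministic, $q$ may depend on the data.

### A.3. Guarantee for the Shift Estimate

**Lemma A.4.** *On $\mathcal A\cap\mathcal B\cap\mathcal C$, we have $|\delta^{(k)}-\delta^{*(k)}|\le10\sqrt\lambda\,\varepsilon$ for every $k$.*

*Proof.* The case $k=1$ is trivial. For $k\ge2$, define

$$
S=\sum_{i\ne j}F_{ij}^{(1,k)},\qquad q_i=\frac1S\sum_{j:j\ne i}F_{ij}^{(1,k)},
$$

and define $S'$ and $q'$ in the same way from $F^{(k,1)}$. Then (8) reads

$$
\delta^{(k)}-\delta^{*(k)}=\log\frac S{S'}+\log\sum_iq_ie^{h_i^{(1)}}-\log\sum_iq_i'e^{h_i^{(k)}}.
$$

Every flow here is at least $f$ and at most $B_{ij}\le2np^2=4\lambda f$. Thus the probability vectors $q$ and $q'$ have entries at most $4\lambda/m$. By Lemma A.3, each of the last two terms is at most $4\sqrt\lambda\,\varepsilon$ in absolute value.

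For the first term, (5) gives $S-S'=\sum_ir_i^{(k,1)}$, so

$$
\Big|\log\frac S{S'}\Big|\le\frac{|S-S'|}{\min\{S,S'\}}\le\frac{\sqrt m\,\|r^{(k,1)}\|_2}{m(m-1)f}\le2\varepsilon.
$$

Adding the three bounds and using $\lambda\ge1$ proves the lemma. ∎

### A.4. Final Error Bound

*Proof of Theorem 4.1.* The event $\mathcal A$ depends only on $A$, so Lemma A.2 gives $\Pr(\mathcal A\setminus\mathcal C)\le2Ke^{-10m}$. Together with Lemma A.1, this shows that $\mathcal A\cap\mathcal B\cap\mathcal C$ has at least the stated probability. On that event, (9) and Lemmas A.3 and A.4 give, for every $k$,

$$
\|\beta^{(k)}-\beta^{*(k)}\|_2\le\big(1+10\sqrt\lambda\big)\varepsilon\sqrt m\le616\,\lambda^{3/2}\sqrt{\frac m{np}}.
$$

Squaring and summing over $k$ gives the Frobenius bound. ∎

### A.5. Proofs of the Entrywise and Top-$L$ Ranking Guarantees

**Lemma A.5.** *Let $F$, $r$ and $h$ be as in Lemma A.3. If $\|r\|_\infty\le fm\tau$ with $\tau\le1/2$, then $\|h\|_\infty\le4\tau$.*

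*Proof.* By (7), $r_i=\sum_{j:j\ne i}F_{ji}(1-e^{h_j-h_i})$. Let $h_a$ be the largest coordinate of $h$, let $h_b$ be the smallest, and put $u=\frac1m\sum_je^{h_j}$. All summands are nonnegative for $i=a$ and nonpositive for $i=b$. Replacing each $F_{ji}$ by $f$ therefore gives

$$
\tau\ge\frac{r_a}{fm}\ge1-ue^{-h_a},\qquad-\tau\le\frac{r_b}{fm}\le1-ue^{-h_b}.
$$

Hence $e^{h_a-h_b}\le(1+\tau)/(1-\tau)\le1+4\tau$. Since $h_b\le0\le h_a$, we conclude that $\|h\|_\infty\le h_a-h_b\le4\tau$. ∎

*Proof of Theorem 4.2.* Let $\tau=\varepsilon\sqrt{\log m}$, which is at most $1/2$ by hypothesis. Intersect $\mathcal A\cap\mathcal B\cap\mathcal C$ with the event that $\|r^{(k,k)}\|_\infty\le fm\tau$ for all $k$. By Lemma A.2, this costs at most $Km^{-10}$ in probability. Then (9) and Lemmas A.4 and A.5 give

$$
\|\beta^{(k)}-\beta^{*(k)}\|_\infty\le4\varepsilon\sqrt{\log m}+10\sqrt\lambda\,\varepsilon\le17\sqrt\lambda\,\varepsilon\sqrt{\log m}=952\,\lambda^{3/2}\sqrt{\frac{\log m}{np}},
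$$

where we used $m\ge2$.

Under the condition on $\Delta_L^*$, each sum $\sum_k\beta_i^{(k)}$ differs from its true value by less than $\Delta_L^*/2$. Every top-$L$ item therefore has a smaller estimated sum than every item outside the top $L$. ∎
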